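# A Short Proof of the Finite-Sample Bound for Gradient-Aware Model-based Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-Aware Model-based Policy Search (GAMPS) fits a transition model by weighted maximum likelihood and uses it to estimate a policy gradient. Its main guarantee, due to D'Oro et al. (2020), splits the error of this estimate into an estimation term and an approximation term. In this paper, we give a short proof of that guarantee, whose only imported tools are Pinsker's inequality, the chain rule for the KL-divergence and the Sauer–Shelah lemma. The original paper uses two normalizations of the Q-function. Under the one in its proof, we obtain the published inequality with better constants. Under the one in its preliminaries, we show that the published inequality is false, and the same argument proves it with an extra factor $(1-\gamma)^{-1/2}$, whose order is optimal.

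## 1 Introduction

In Model-Based Reinforcement Learning (MBRL), a small model class cannot be accurate everywhere, so the learner has to decide where accuracy matters (Farahmand, Barreto, and Nikovski 2017). D'Oro et al. (2020) address this question for policy gradients by weighting each transition with the magnitude of the policy scores that precede it. Their main result (their Theorem 5.1) bounds the error of the resulting gradient estimate, assuming only bounded second moments and a finite pseudo-dimension.

The original proof, which is the only one we know of, passes through six lemmas and an intermediate theorem, and it imports two further results. The first is a perturbation bound for discounted state distributions (Metelli, Mutti, and Restelli 2018). The second, which carries most of the difficulty, is the generalization bound for unbounded losses of Cortes, Greenberg, and Mohri (2019). That bound rests in turn on a binomial inequality (Greenberg and Mohri 2014), two symmetrization lemmas, a relative deviation theorem for binary classes and an integration over level sets.

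In this paper, we remove both imports. For the bias, we stop the trajectory at a geometric time and apply Pinsker's inequality once. For the sampling error, we transform the unbounded functions into bounded positive ones, and control the *product* of their sample values by counting binary matrices. This handles both tails in the same way, and it shows that the logarithmic factor $\Gamma$ in the original bound is unnecessary.

After fixing the notation (Section 2), we bound the bias (Section 3) and relate it to the training objective (Section 4). We then state the main theorem (Section 5), discuss the origin of the ideas we use (Section 6), and give the example that separates the two normalizations (Section 7). Complete proofs are in Appendix A.

## 2 Preliminaries

Consider a Markov Decision Process with transition density $p$, initial distribution $\mu$, discount factor $\gamma\in[0,1)$ and known reward satisfying $|r|\le R_{\max}$. We fix $q\in[1,\infty]$ and a policy $\pi=\pi_\theta$, with $\theta\in\Theta\subseteq\mathbb R^d$ and score $\psi(s,a)=\nabla_\theta\log\pi(a|s)$.

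Let $\delta_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr((s_t,a_t)\in\cdot)$ be the discounted state-action distribution under $\pi$ and $p$. Let $\delta_{s,a}$ be the same distribution when $(s_0,a_0)=(s,a)$. Following D'Oro et al., define
$$Z=\mathbb E_{\delta_\mu}\|\psi\|_q,\qquad \nu=\frac{\|\psi\|_q}{Z}\,\delta_\mu,\qquad \eta=\mathbb E_{(s,a)\sim\nu}[\delta_{s,a}],$$
where $0<Z<\infty$, so that $\nu$ and $\eta$ are probability distributions. The error of a model $\bar p$ from a class $\mathcal P$ is measured by
$$D(\bar p)=\mathbb E_{(s,a)\sim\eta}\big[D_{KL}\big(p(\cdot|s,a)\,\|\,\bar p(\cdot|s,a)\big)\big].$$

**Normalization.** We write
$$Q^{\bar p}(s,a)=\kappa\;\mathbb E^{\pi,\bar p}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\;\Big|\;s_0=s,\ a_0=a\Big],\qquad \alpha=\frac{\kappa}{\sqrt{1-\gamma}},$$
and scale the expected return $J$ by the same $\kappa>0$. D'Oro et al. derive their constants from the formula $Q^p(s,a)=\int r\,\mathrm d\delta_{s,a}$, which means $\kappa=1-\gamma$. The Bellman equation in their preliminaries means $\kappa=1$. We treat both cases together.

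**Data.** The trajectories $\tau^1,\dots,\tau^N$ are independent and are generated in the true environment by a policy $\pi_b$ with $\pi\ll\pi_b$. As in the original analysis, time runs over all $t\ge0$. The importance weights are $\rho_t=\prod_{u=0}^t\pi(a_u|s_u)/\pi_b(a_u|s_u)$. For a function $f$ of a trajectory, $Pf$ is its mean and $P_Nf$ is its sample average. As usual, suprema are assumed measurable.

**Standard facts.** We use the following textbook results (Cover and Thomas 2006; Anthony and Bartlett 1999).

- *Pinsker's inequality.* If $|h|\le R$, then $|\mathbb E_Mh-\mathbb E_{M'}h|\le R\sqrt{2D_{KL}(M\|M')}$.
- *Chain rule.* The KL-divergence between two laws of a finite sequence is the sum of the divergences between their successive conditional laws, averaged under the first law.
- *Sauer–Shelah lemma.* A class of sets of VC-dimension at most $v$ has at most $(en/v)^v$ traces on $n\ge v$ points.

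The *pseudo-dimension* of a function class is the VC-dimension of its subgraphs $\{(x,u):u<f(x)\}$. It is unchanged by $f\mapsto-f$: perturb the thresholds to remove ties, then negate them. It does not increase under $f\mapsto\varphi\circ f$ for continuous nondecreasing $\varphi$, because $u<\varphi(y)$ is equivalent to $t(u)<y$ for some $t(u)\in[-\infty,\infty]$.

## 3 Bias of the Model-Value-based Gradient

The *Model-Value-based Gradient* (MVG) of a model $\bar p$ is
$$G(\bar p)=\frac1{1-\gamma}\,\mathbb E_{\delta_\mu}\big[\psi\,Q^{\bar p}\big].$$
In this notation, the policy gradient formula (Sutton et al. 2000) reads $\nabla_\theta J=G(p)$. The next result takes the place of Theorem 3.2 of D'Oro et al.

**Theorem 3.1.** *For every model $\bar p$,*
$$\|G(\bar p)-\nabla_\theta J\|_q\le\alpha\,\frac{\gamma\sqrt2\,ZR_{\max}}{(1-\gamma)^2}\sqrt{D(\bar p)}.$$

*Proof Sketch.* A discounted return is a multiple of the expected reward at a geometric time. The divergence between the true and modeled paths up to that time is the discounted sum of the one-step divergences. Pinsker's inequality connects the two. ∎

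## 4 Gradient-Aware Model Learning

GAMPS uses the weights $\omega_t=\gamma^t\rho_t\sum_{u=0}^t\|\psi(s_u,a_u)\|_q$ and the two trajectory functions
$$l^{\bar p}=\sum_{t\ge0}\omega_t\log\bar p(s_{t+1}|s_t,a_t),\qquad \mathbf g^{\bar p}=\sum_{t\ge0}\gamma^t\rho_t\,\psi(s_t,a_t)\,Q^{\bar p}(s_t,a_t).$$
It computes both the model and the gradient estimate from the same data:
$$\hat p\in\arg\max_{\bar p\in\mathcal P}P_Nl^{\bar p},\qquad\widehat\nabla_\theta J=P_N\mathbf g^{\hat p}.\tag{1}$$

The factor $\rho_t$ changes the policy from $\pi_b$ to $\pi$ up to time $t$, so $P\mathbf g^{\bar p}=G(\bar p)$. Termwise integration is allowed here because $Z<\infty$ and $Q^{\bar p}$ is bounded. The mean of $l^{\bar p}$ is described by the following identity.

**Lemma 4.1.** *If $l^{\bar p}$ and $l^{p'}$ are integrable and $D(\bar p)<\infty$, then*
$$D(p')-D(\bar p)=\frac{(1-\gamma)^2}{Z}\big(Pl^{\bar p}-Pl^{p'}\big).$$

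## 5 Theoretical Analysis

We adopt the two assumptions of D'Oro et al., which we need only for the current policy.

**Assumption 1.** There are finite $c_1,c_2$, possibly depending on the dataset, such that for all $\bar p\in\mathcal P$ and all coordinates $j\le d$,
$$\max\{P(l^{\bar p})^2,\,P_N(l^{\bar p})^2\}\le c_1^2,\qquad\max\{P(g_j^{\bar p})^2,\,P_N(g_j^{\bar p})^2\}\le R_{\max}^2c_2^2.$$

**Assumption 2.** The class $\{l^{\bar p}:\bar p\in\mathcal P\}$ and the $d$ classes $\{g_j^{\bar p}:\bar p\in\mathcal P\}$ have pseudo-dimension at most $v$.

We take $1\le v\le2N$, the usual range for the growth bound $(2eN/v)^v$. The original statement leaves this range implicit. Without any restriction, one could enlarge $v$ and shrink $\delta$ to make its estimation error arbitrarily small at fixed $N$.

All of the sampling error is controlled by one lemma.

**Lemma 5.1.** *Let $\mathcal F$ be a class of real functions of pseudo-dimension at most $v$, with $Pf^2\le\sigma^2$ for all $f\in\mathcal F$. Let $0<\beta\le\frac12$ and $\xi=\sqrt{\big(v\log\frac{2eN}v+\log\frac1\beta\big)/N}$. With probability at least $1-\beta$, every $f\in\mathcal F$ satisfies*
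$$|P_Nf-Pf|\le\min\{2,3\xi\}\cdot\max\big\{\sigma,\sqrt{P_Nf^2}\big\}.$$

This leads to the main theorem.

**Theorem 5.2.** *Let $\hat p$ and $\widehat\nabla_\theta J$ be given by (1), let $\delta\in(0,1)$, and set*
$$\xi=\sqrt{\frac{v\log\frac{2eN}v+\log\frac{8(d+1)}\delta}N},\qquad\epsilon_0=\min\Big\{1,\frac32\xi\Big\}.$$
*Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\|\widehat\nabla_\theta J-\nabla_\theta J\|_q\le\underbrace{2R_{\max}\Big(d^{1/q}c_2\epsilon_0+\alpha\,\frac{\gamma\sqrt{2Zc_1\epsilon_0}}{1-\gamma}\Big)}_{\text{estimation error}}+\underbrace{\alpha\,\frac{\gamma\sqrt2\,ZR_{\max}}{(1-\gamma)^2}\inf_{\bar p\in\mathcal P}\sqrt{D(\bar p)}}_{\text{approximation error}}.$$

The published theorem is this inequality with probability $1-4\delta$, with $1$ in place of $\alpha$, and with $\epsilon=\xi\,\Gamma(\xi)$ in place of $\epsilon_0$, where $\Gamma(\xi)=\frac12+\sqrt{1+\frac12\log\frac1\xi}$. The function $\Gamma$ is at least $\frac32$ on $(0,1]$, at least $1$ on $[1,2]$, and at least $\frac12$ on the rest of its domain. Hence $\epsilon_0\le\epsilon$, and the two normalizations give the following.

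- For $\kappa=1-\gamma$, the normalization of the original proof, we have $\alpha=\sqrt{1-\gamma}\le1$. **Theorem 5.2 therefore implies the published theorem with its exact constants.**
- For $\kappa=1$, we have $\alpha=(1-\gamma)^{-1/2}$. Section 7 shows that the published inequality fails in this case and that a factor of this order is necessary. Rescaling the published bound would give the larger factor $(1-\gamma)^{-1}$.

## 6 Related Works

We review the closest results and identify the ideas we borrow.

**Decision-aware MBRL.** The MVG, the distribution $\eta$, the weights $\omega_t$ and the form of Theorem 5.2 are due to D'Oro et al. (2020). We also keep two elementary steps of their proof: the exchange of sums behind Lemma 4.1 and the final empirical risk minimization argument. Abachi, Ghavamzadeh, and Farahmand (2020) bound the error of a policy gradient computed in a learned model, and Dann, Mansour, and Mohri (2026) bound value gaps for policy-aware simulators. Both concern different estimators.

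**Divergences between Paths.** Combining the chain rule with Pinsker's inequality is standard. Chen et al. (2026, proof of Lemma 4.10) apply it to geometrically stopped trajectories under a uniform bound on the one-step divergence. Theorem 3.1 uses the same device while retaining the average over visited states.

**Uniform Deviations.** The bounds of Cortes, Greenberg, and Mohri (2019) are stated for nonnegative losses, as is the one-sided bound of Eshima, Esposito, and Paudice (2026), whereas $l^{\bar p}$ and $g_j^{\bar p}$ can take both signs. Closest to our argument is Portier (2026), who avoids the binomial inequality by symmetrizing with Jensen's inequality, and passes from sets to $[0,1]$-valued functions with uniform random thresholds. Both devices appear in Lemma A.1.

Large ghost samples go back at least to Devroye (1982), and their arrangement in exchangeable rows is found in Catoni (2004; 2007). The scalar inequality in (3) is from Delyon (2009, Proposition 12). Passing heavy-tailed data through a monotone influence function is the method of Catoni (2012). Our contribution is to combine these ideas into a direct proof for signed, unbounded classes, with constants small enough for the GAMPS bound.

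## 7 A Three-State Example

Let $\kappa=1$ and $\gamma\in(0,1)$. There are three states $o,x,z$, and the reward is $1$ in $x$ and $0$ elsewhere. The process starts in $o$, where action $1$ leads to $x$ and action $0$ leads to $z$. Both $x$ and $z$ are absorbing. The class $\mathcal P$ contains a single model $\bar p$, whose only mistake is to move from $x$ to $z$ with probability $1-\gamma$. The policy has $\pi_\theta(1|o)=\theta\in(0,1)$ and does not depend on $\theta$ elsewhere. Finally, $\pi_b=\pi_{1/2}$.

Since $\rho_0\psi(s_0,a_0)=\pm2$ and all later scores vanish, $l^{\bar p}$ and $\mathbf g^{\bar p}$ are bounded and independent of $\theta$. Both assumptions thus hold uniformly in $\theta$, with $v=1$ and deterministic $c_1,c_2$. Direct computation gives
$$Z=2(1-\gamma),\qquad D(\bar p)=\frac\gamma2\log\frac1\gamma,\qquad\nabla_\theta J=\frac\gamma{1-\gamma},\qquad G(\bar p)=\frac\gamma{1-\gamma^2}.$$

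As $N\to\infty$, the actual error converges almost surely to $\gamma^2/(1-\gamma^2)$. The published bound converges to $2\gamma\sqrt{\gamma\log(1/\gamma)}/(1-\gamma)$. At $\gamma=0.99$ these limits are about $49.3$ and $19.8$, so the bound fails. As $\gamma\to1$, their ratio is asymptotic to $\frac14(1-\gamma)^{-1/2}=\alpha/4$.

## 8 Discussion and Conclusions

We proved the finite-sample guarantee of GAMPS without perturbation bounds for state distributions and without relative deviation theory. The proof covers signed functions and data-dependent moment bounds, removes the factor $\Gamma$, and gives the optimal order in $1-\gamma$ for the approximation term. Like the original theorem, ours concerns a single iteration with exact evaluation of $Q^{\hat p}$.

## References

- Abachi, R.; Ghavamzadeh, M.; and Farahmand, A. 2020. Policy-aware model learning for policy gradient methods. arXiv:2003.00030.
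- Anthony, M., and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Catoni, O. 2004. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.
- Catoni, O. 2007. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. arXiv:0712.0248.
- Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, Y.; Chi, Y.; Fan, J.; Li, G.; Wei, Y.; and Yan, Y. 2026. Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903.
- Cortes, C.; Greenberg, S.; and Mohri, M. 2019. Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.* 85. arXiv:1310.5796.
- Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd ed. Wiley.
- Dann, C.; Mansour, Y.; and Mohri, M. 2026. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
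- Delyon, B. 2009. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Devroye, L. 1982. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.
- D'Oro, P.; Metelli, A. M.; Tirinzoni, A.; Papini, M.; and Restelli, M. 2020. Gradient-aware model-based policy search. In *AAAI*. arXiv:1909.04115.
- Eshima, H.; Esposito, A. R.; and Paudice, A. 2026. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.
- Farahmand, A.; Barreto, A.; and Nikovski, D. 2017. Value-aware loss function for model-based reinforcement learning. In *AISTATS*.
- Greenberg, S., and Mohri, M. 2014. Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.* 86.
- Metelli, A. M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. In *ICML*.
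- Portier, F. 2026. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.
- Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. In *NIPS 12*.

## A Proofs and Derivations

### A.1 Proofs of Section 3

*Proof of Theorem 3.1.* Let $k(s,a)=D_{KL}(p(\cdot|s,a)\|\bar p(\cdot|s,a))$. Draw an independent time $T\ge0$ with $\Pr(T\ge t)=\gamma^t$, and follow $\pi$ from $(s_0,a_0)=(s,a)$ for $T+1$ transitions. Let $M$ and $\bar M$ be the laws of $(T,s_0,a_0,\dots,s_{T+1},a_{T+1})$ under $p$ and $\bar p$. By the definition of $Q$,
$$Q^p(s,a)-Q^{\bar p}(s,a)=\frac{\kappa\gamma}{1-\gamma}\,(\mathbb E_M-\mathbb E_{\bar M})\big[r(s_{T+1},a_{T+1})\big].$$
The two laws share $T$ and $\pi$, so the chain rule gives
$$D_{KL}(M\|\bar M)=\mathbb E_M\sum_{t=0}^Tk(s_t,a_t)=\frac{\mathbb E_{\delta_{s,a}}k}{1-\gamma}.$$
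By the triangle inequality and then Pinsker's inequality,
$$\|G(\bar p)-G(p)\|_q\le\frac Z{1-\gamma}\,\mathbb E_\nu|Q^p-Q^{\bar p}|\le\alpha\,\frac{\gamma\sqrt2\,ZR_{\max}}{(1-\gamma)^2}\;\mathbb E_{(s,a)\sim\nu}\sqrt{\mathbb E_{\delta_{s,a}}k}.$$
By Jensen's inequality, the last expectation is at most $\sqrt{\mathbb E_\eta k}=\sqrt{D(\bar p)}$. ∎

### A.2 Proofs of Section 4

*Proof of Lemma 4.1.* Let $h_t=\log(p/\bar p)(s_{t+1}|s_t,a_t)$ and $H^{\bar p}=\sum_t\omega_th_t$. Absorb $\rho_t$ into the law of the trajectory, exchange the sums, and apply the Markov property at time $u$:
$$PH^{\bar p}=\mathbb E^{\pi,p}\Big[\sum_{u\ge0}\gamma^u\|\psi(s_u,a_u)\|_q\sum_{t\ge u}\gamma^{t-u}h_t\Big]=\frac Z{(1-\gamma)^2}\,D(\bar p).$$
These steps are valid for any model, by Tonelli's theorem applied separately to the positive and negative parts of $h_t$. The negative part contributes a finite amount, since it is at most $\bar p/p$, whose conditional mean is at most $1$. The lemma follows by taking means in $H^{p'}=H^{\bar p}+l^{\bar p}-l^{p'}$, whose right-hand side is integrable. ∎

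### A.3 Proofs of Section 5

For a single positive function $h$, the product $\prod_ih(\tau^i)/Ph$ has mean one. We first prove a uniform version of this fact.

**Lemma A.1.** *Let $\mathcal H$ be a class of $[0,b]$-valued functions of pseudo-dimension at most $v$, and let $m$ be an integer with $mN\ge v$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\prod_{i=1}^N\frac{h(\tau^i)}{Ph+b/m}\le\Big(\frac{emN}v\Big)^v.\tag{2}$$

*Proof.* Rescale so that $b=1$. Extend the sample to an $N\times m$ array of i.i.d. trajectories $\tau^{ij}$ with $\tau^{i1}=\tau^i$, and let $U_{ij}$ be independent uniform variables on $[0,1]$. With the convention $0/0=0$, set
$$B_{ij}=\mathbf 1\{U_{ij}<h(\tau^{ij})\},\qquad W_h=\prod_i\frac{mB_{i1}}{\sum_jB_{ij}}=\prod_i\frac{mB_{i1}}{1+\sum_{j\ge2}B_{ij}}.$$
By independence and Jensen's inequality,
$$\mathbb E[W_h\mid\tau^1,\dots,\tau^N]\ge\prod_i\frac{m\,h(\tau^i)}{1+(m-1)Ph}\ge\prod_i\frac{h(\tau^i)}{Ph+1/m}.$$
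So the left-hand side of (2) is at most $\mathbb E\sup_hW_h$.

The pairs $(\tau^{ij},U_{ij})$ in each row are exchangeable. Hence $\mathbb E\sup_hW_h$ is unchanged if, in the first formula for $W_h$, we replace $B_{i1}$ by $B_{iI_i}$, with independent uniform indices $I_i\in\{1,\dots,m\}$. Now fix all the pairs. By the Sauer–Shelah lemma, at most $(emN/v)^v$ matrices $B$ occur as $h$ varies. For each matrix, the average of $\prod_i\big(mB_{iI_i}/\sum_jB_{ij}\big)$ over the indices is $0$ if some row vanishes and $1$ otherwise. Bounding the supremum by the sum over these matrices proves (2). ∎

*Proof of Lemma 5.1.* By scaling, take $\sigma=1$. The case $\sigma=0$ follows by letting $\sigma\downarrow0$. The bound with factor $2$ always holds by Cauchy–Schwarz, so assume $3\xi<2$.

*Step 1: a bounded transform.* Let $\varphi(x)=e^{x-x^2/6}$ for $x\le3$, and $\varphi(x)=e^{3/2}$ for $x\ge3$. Then $0<\varphi<5$, $\ 0\le\varphi'\le e/\sqrt3<2$, and
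$$e^{x-x^2/6}\le\varphi(x)\le1+x+\frac{x^2}3.\tag{3}$$
Only the upper bound for $x\le3$ needs an argument. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$.

We will apply $\varphi$ to $\lambda f$ for a data-dependent $\lambda\in[0,2]$, so we divide this interval into $m=\lceil6N/v\rceil$ pieces. Let $\lambda_j=2j/m$, and for $1\le j\le m$ define the continuous nondecreasing function
$$\varphi_j(y)=\max\{\varphi(\lambda_{j-1}y),\varphi(\lambda_jy)\}.$$
Since $\varphi$ is monotone and $2$-Lipschitz,
$$\varphi(\lambda y)\le\varphi_j(y)\le\varphi(\lambda y)+\frac{4|y|}m\qquad\text{for }\lambda\in[\lambda_{j-1},\lambda_j].\tag{4}$$

*Step 2: the good event.* Put $K=2eN/v$. From $1\le v\le2N$ we get $3\le m\le8N/v\le2K$ and $\xi^2\ge v/N\ge6/m$. Apply Lemma A.1 with $b=5$, followed by Markov's inequality, to each of the $m$ classes $\varphi_j\circ\mathcal F$. Outside an event of probability at most
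$$m\Big(\frac{mK}2\Big)^ve^{-3N\xi^2}\le2K^{3v}e^{-3N\xi^2}=2\beta^3\le\frac\beta2,$$
all the products in (2) are at most $e^{3N\xi^2}$. Taking logarithms and using $\log y\le y-1$, we obtain
$$P_N\log\varphi_j(f)\le P\varphi_j(f)-1+\frac5m+3\xi^2\qquad\text{for all $j$ and all $f\in\mathcal F$}.\tag{5}$$

*Step 3: choosing $\lambda$.* Given $f$, let $c=\max\{1,\sqrt{P_Nf^2}\}$ and $\lambda=3\xi/c\in(0,2)$. Choose $j$ with $\lambda\in[\lambda_{j-1},\lambda_j]$. Substitute (3) and (4) into (5), using $P|f|\le1$:
$$\lambda(P_Nf-Pf)\le\frac{\lambda^2}6P_Nf^2+\frac{\lambda^2}3Pf^2+\frac9m+3\xi^2\le\frac{\lambda^2c^2}2+\frac92\xi^2=9\xi^2.$$
Thus $P_Nf-Pf\le3c\xi$. The same argument applied to $-\mathcal F$ gives the other tail. ∎

*Proof of Theorem 5.2.* Apply Lemma 5.1 to each of the $d+1$ classes in Assumption 2, with $\beta=\delta/(8(d+1))$ and with $\sigma^2$ equal to the supremum of $Pf^2$ over the class. By Assumption 1, with probability at least $1-\delta$, every $\bar p\in\mathcal P$ satisfies
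$$|P_Nl^{\bar p}-Pl^{\bar p}|\le2c_1\epsilon_0,\qquad\|P_N\mathbf g^{\bar p}-G(\bar p)\|_q\le2d^{1/q}R_{\max}c_2\epsilon_0.$$
Since $\hat p$ maximizes $P_Nl^{\bar p}$, the first bound gives $Pl^{\bar p}-Pl^{\hat p}\le4c_1\epsilon_0$ for every $\bar p$. Lemma 4.1 then yields
$$\sqrt{D(\hat p)}\le\inf_{\bar p\in\mathcal P}\sqrt{D(\bar p)}+2(1-\gamma)\sqrt{\frac{c_1\epsilon_0}Z},\tag{6}$$
which is trivially true if the infimum is infinite. The second bound and Theorem 3.1 give
$$\|\widehat\nabla_\theta J-\nabla_\theta J\|_q\le2d^{1/q}R_{\max}c_2\epsilon_0+\alpha\,\frac{\gamma\sqrt2\,ZR_{\max}}{(1-\gamma)^2}\sqrt{D(\hat p)}.$$
Substituting (6) proves the theorem. ∎
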